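# When to Stop Asking: The Time Needed for Safe Handover From an Expert Under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A cautious policy learned from a confounded log defers to a human expert wherever the log cannot show that acting is at least as good as asking. We study how long it must keep deferring once it is deployed and sees the outcomes of its own actions. With probability $1-\delta$, it may never take an action that is worse in conditional expectation than deferring. Treatments and outcomes are binary, cases arrive at random, and the expert's behavior is fixed. The distribution of the log is known and nondegenerate, and the gain from acting lies in a known compact class.

We prove that as $\delta\to0$, no safe system can take over a decision before time $(1-o(1))\,T\log(1/\delta)$, where $T$ solves an explicit fixed-point equation. One algorithm attains this time at all covariate values at once. Its constant is exact if the expert beats the worse of the two treatments, and is within a factor of two otherwise.

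We then consider $\beta$-Hölder gains on $[0,1]^d$ with $\beta\le1$, a covariate density bounded above and below, and a Hölder constant overstated at least twofold. Here we give finite-sample bounds in terms of a weighted shortest-path distance from the cases the log certifies. In this model, a connected region of benefit can be safely taken over exactly when the log certifies a positive fraction of it. Taking over all reachable gains of size $\varepsilon$ requires $\varepsilon^{-2-2d/\beta}$ cases in the worst case, up to logarithms, while $\varepsilon^{-2-d/\beta}$ suffice for a randomized trial.

## 1 Introduction

Models that recommend treatments are usually trained on records of human decisions. The people who made those decisions often saw things that were never recorded, so the records determine the effect of a treatment only up to an interval.

Ghoummaid and Shalit [2020+4, henceforth 2024] proposed to meet this difficulty with deferral. Their method, CARED, uses bounds on counterfactual outcomes to decide for each case whether to act or to ask the expert. They aim for a team that is better than either of its members and that lightens the expert's workload. They also suggest that such a team could be useful without knowing the exact level of confounding.

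A log alone leaves these aims partly out of reach. There are generally cases on which the machine would do better than the expert, but for which no amount of logged data can show it. Deferring these cases does not help, because it produces more records of the same confounded kind.

Deployment offers a way forward. When the machine acts, its choice does not depend on the hidden confounder, so the outcome is unconfounded. These outcomes can show that acting is safe on further cases, which in turn supply new outcomes. In this paper we ask how far and how fast this process can go if no type of patient may be exposed to expected harm along the way.

We work with binary treatments and outcomes, an expert whose behavior does not change, and a log whose distribution is known. Our method, Certified Handover, acts wherever acting has been certified and asks elsewhere. We prove the following.

1. **An exact handover time.** For any compact model class, a fixed-point equation gives the earliest time at which a safe system can act on each case, to first order in $\log(1/\delta)$. Our method attains it for all cases simultaneously if the expert beats the worse treatment, and loses at most a factor of two otherwise (Theorem 1).
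2. **A shortest-path law.** In the Hölder model of Assumption 4, the handover time is governed by a weighted distance from the cases that the log certifies. The bounds hold in finite samples and match up to constants for polynomially small $\delta$ (Theorem 2).
3. **The limit of what can be handed over.** In that model, the confounding level affects the long run only by deciding which connected regions of benefit receive a starting point (Theorem 3).
4. **A doubling of the dimension.** In that model, with any fixed nonzero level of confounding, safety replaces $d$ by $2d$ in the worst-case sample complexity (Theorem 4).

The lower bounds are the main contribution. The usual change-of-measure argument bounds the evidence needed for one conclusion. Here the places where evidence can be collected depend on the conclusions already reached. We handle this with a barrier argument, which shows that a safe system is unlikely ever to get ahead of a self-consistent schedule.

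## 2 Related work

Policy learning under the marginal sensitivity model of Tan [2006] has been studied by Kallus and Zhou [2021] and Hess et al. [2025], among others. Sharp bounds for this model are due to Dorn and Guo [2023], and Oprescu et al. [2023] estimate their conditional versions. Gao and Yin [2023] and Ghoummaid and Shalit [2024] add deferral, the latter through the surrogate loss of Mozannar and Sontag [2020]. The improvement guarantee for CARED assumes that each individual's potential outcomes lie inside the estimated bounds, whereas we constrain only conditional means. All of these works learn from a fixed log. Online learning to defer [Duy et al., 2026] controls regret and permits harmful exploration.

The idea of growing a safe set from a seed by smoothness, and the notion of a reachable set, come from Sui et al. [2015]. Our cube test is a multiscale form of this idea. Losalka and Scarlett [2023] describe a single-scale form. Ben-Michael et al. [2025] and Zhang et al. [2026] use smooth extrapolation to improve a deterministic policy in one step.

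The closest lower bound we know is that of Wang et al. [2022]. It is proved for a learner that may use the whole safe set from the start, so it does not measure the time spent growing that set. The lower bound of Prajapat et al. [2025] is a reduction from unconstrained bandit optimization. In both works the learner chooses where to sample. Our system must wait for suitable cases to arrive, and this waiting produces the shortest-path law. Conservative bandits [Wu et al., 2016] impose a weaker, cumulative constraint, under which gains can pay for harm.

Our likelihood test is the mixture method of Robbins [1970]. Exact constants in the limit $\delta\to0$ follow the tradition of Chernoff [1959] and Garivier and Kaufmann [2016]. Bachoc et al. [2021] and Zhao [2026] give instance-dependent integral formulas for certified Lipschitz optimization without safety constraints. They also use slack in the Lipschitz constant. To our knowledge, the fixed-point characterization, the shortest-path law and the doubling of the dimension are new.

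## 3 Setup

A case consists of covariates $X\in\mathcal X$, a hidden confounder $U$, the expert's action $A\in\{0,1\}$, and potential outcomes $Y(0),Y(1)\in\{0,1\}$. Outcome $1$ is the good one. The log records $(X,A,Y)$ with $Y=Y(A)$. Write
$$e_a(x)=P(A=a\mid x),\qquad \mu_a(x)=P(Y=1\mid x,A=a).$$

**Assumption 1** (Marginal sensitivity model). We have $(Y(0),Y(1))\perp A\mid X,U$. For a given $\Lambda\ge1$, the odds of $A=1$ given $(X,U)$, divided by the odds given $X$, lie in $[1/\Lambda,\Lambda]$.

**Assumption 2** (Log). The law of $(X,A,Y)$ is known, and $P(A=a,Y=y\mid x)\ge\kappa>0$ for all $x,a,y$.

Knowing this law corresponds to an unlimited log, which only strengthens our lower bounds. Remark 1 treats finite logs.

The value of asking is $b(x)=\mathbb E[Y\mid x]$. For a **pair** $z=(x,a)\in\mathcal Z=\mathcal X\times\{0,1\}$, the **gain** from acting is
$$g(z)=\mathbb E[Y(a)\mid x]-b(x).$$
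Let $\nu$ be the product of the law of $X$ and counting measure on $\{0,1\}$.

In round $s=1,2,\dots$ of deployment, an independent case arrives. A **system** sees $X_s$ and, using its history and its own randomness, does one of two things.

- It **asks**, and observes the expert's action and the outcome.
- It **acts** at a pair $Z_s=(X_s,a)$, and observes only $Y_s=Y_s(a)$.

We write $\pi_s(x,a)$ for the probability, given the history, that it acts with $a$ when $X_s=x$.

## 4 Log-Based Policies

Define
$$\theta^-(\mu)=\max\{\mu/\Lambda,\ 1-\Lambda(1-\mu)\},\qquad \theta^+(\mu)=\min\{\Lambda\mu,\ 1-(1-\mu)/\Lambda\},$$
$$g^\pm(x,a)=e_a(x)\mu_a(x)+(1-e_a(x))\,\theta^\pm(\mu_a(x))-b(x).$$
The next lemma is the binary case of the sharp bounds of Dorn and Guo [2023]. Appendix A gives a short proof.

**Lemma 1.** *A measurable function $f$ on $\mathcal Z$ is the gain of some distribution that satisfies Assumption 1 and agrees with the log if and only if $g^-\le f\le g^+$ almost everywhere.*

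Outcomes at one covariate value are informative about another only through a model.

**Assumption 3** (Model). The space $\mathcal X$ is compact and metric. The gain $g$ belongs to a known class $\mathcal G$ of continuous functions with $g^-\le f\le g^+$, and $\mathcal G$ is compact in the supremum norm.

By Lemma 1, each $f\in\mathcal G$ describes a possible world. We write $P_f$ for the law of the deployment data in that world. An act at $z=(x,a)$ has outcome law $p_f(\cdot\mid z)=\mathrm{Bernoulli}(b(x)+f(z))$, whose mean lies in $[\kappa,1-\kappa]$. A deferred round has the same law in every world. Probabilities without a subscript refer to $P_g$.

**Definition 1** (Safety). A system is *$\delta$-safe* if, for every $f\in\mathcal G$,
$$P_f\big(\text{it ever acts at a pair with } f(Z_s)<0\big)\le\delta .$$

Throughout, $\delta\le1/2$ and $N=\log(1/\delta)$.

The **seed set** is
$$S=\{z: f(z)\ge0\text{ for all }f\in\mathcal G\}.$$
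It contains $\{g^-\ge0\}$. The baseline policy acts on $S$ and asks elsewhere. No larger set can be certified from the log and the model alone.

## 5 Method

In 5.1 we give the rule for acting. In 5.2 and 5.3 we give two tests that it can use.

### 5.1 The handover rule

**Algorithm 1** Certified Handover

```
Mark every pair in S as certified.
for s = 1, 2, ... do
    Observe X_s.
    If some pair (X_s, a) is certified, act with a uniformly chosen such a.
    Otherwise, ask the expert.
    Mark as certified, permanently, every pair that now passes the test.
```

### 5.2 The likelihood test

Fix a dense sequence $f^{(1)},f^{(2)},\dots$ in $\mathcal G$. Let $\mathcal L_s(f)$ be the product of $p_f(Y_j\mid Z_j)$ over the acts in rounds $j\le s$, and put
$$\mathcal M_s=\sum_i2^{-i}\mathcal L_s(f^{(i)}).$$
A world $f$ is *refuted* from the first time that $\mathcal M_s\ge\mathcal L_s(f)/\delta$. A pair $z$ passes the test when every $f\in\mathcal G$ with $f(z)<0$ has been refuted.

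### 5.3 The cube test

The second test uses only local averages. It is designed for the following model.

**Assumption 4** (Hölder model). The space is $\mathcal X=[0,1]^d$ with the supremum norm $|\cdot|$, and $X$ has a density in $[1/c_0,c_0]$. For given $\beta\in(0,1]$ and $L\ge1$, the class $\mathcal G$ consists of all $f$ with $g^-\le f\le g^+$ and
$$|f(x,a)-f(x',a)|\le L|x-x'|^\beta .$$
The true gain belongs to $\mathcal G$ and satisfies this inequality with $L/2$ in place of $L$.

Assumption 4 implies Assumption 3. We view $\mathcal Z$ as two copies of the cube at infinite distance from each other, so a ball $B(z,r)$ or a path lies in one copy.

For a dyadic cube $Q\subset\mathcal Z$ of side $2^{-j}$, set
$$\delta_Q=\frac{\delta}{4}\,2^{-(d+1)j},\qquad \omega(n,Q)=\sqrt{\frac{\log(2n(n+1)/\delta_Q)}{2n}} .$$
Let $n_Q$ be the number of acts in $Q$ so far, and let $\hat g_Q$ be the average of $Y_s-b(X_s)$ over them. A pair $z$ passes the test if some $Q$ with $n_Q\ge1$ satisfies
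$$\hat g_Q-\omega(n_Q,Q)\ \ge\ L\sup_{v\in Q}|z-v|^\beta. \tag{1}$$

**Proposition 1.** *Under Assumptions 1–3, Algorithm 1 with the likelihood test is $\delta$-safe. Under Assumptions 1, 2 and 4, so is Algorithm 1 with the cube test.*

## 6 Theoretical Guarantees

In 6.1 we identify the handover time for a general model. In 6.2 we give its finite-sample counterpart for the Hölder model. In 6.3 we describe what can ever be handed over, and in 6.4 we give the worst-case rate. The proofs are in Appendix B.

### 6.1 The Exact Handover Time

Let $k(f,z)=\mathrm{KL}\big(p_g(\cdot\mid z)\,\|\,p_f(\cdot\mid z)\big)$, and measure time in units of $N$ rounds. Suppose each pair $v$ is acted on from time $\tau(v)\in[0,\infty]$ onward. The evidence against a world $f$ at time $t$ is then
$$I_\tau(f,t)=\int (t-\tau(v))_+\,k(f,v)\,d\nu(v).$$
Refuting a world takes one unit of evidence. A pair must wait until all worlds in which it is harmful have been refuted, which gives a new schedule:
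$$(\Phi\tau)(z)=\sup\{t\ge0:\ I_\tau(f,t)<1\text{ for some }f\in\mathcal G\text{ with }f(z)<0\},$$
where $\sup\emptyset=0$.

**Definition 2** (Handover time). The function $T$ is the increasing limit of $0,\ \Phi0,\ \Phi^20,\dots$

Appendix A shows that this limit exists, vanishes exactly on $S$, and satisfies
$$T=\Phi T. \tag{2}$$

Put $m=1$ if $\min_a g(X,a)<0$ almost surely, and $m=2$ otherwise. Thus $m=1$ means that the expert beats the worse of the two treatments at almost every $x$.

**Theorem 1** (Exact handover time). *Let Assumptions 1–3 hold. Fix the log, $\mathcal G$, $g$ and $t<\infty$, and let $\delta\to0$.*

*(a) Every pair $z$ with $T(z)>t$ has a neighborhood, not depending on $\delta$, with the following property. The probability of acting in it during the first $tN$ rounds tends to zero, uniformly over $\delta$-safe systems.*

*(b) Fix $\varepsilon>0$ and run Algorithm 1 with the likelihood test. With probability tending to one, every pair $z$ with $T(z)\le t$ is certified in all rounds after $(1+\varepsilon)\,m\,T(z)N$.*

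When $m=1$, the two parts match, and no safe system can reach one group of patients sooner by neglecting another. This also determines the best total gain and the smallest workload.

**Corollary 1** (Value and workload). *In Theorem 1, suppose $m=1$, and consider the first $\lfloor tN\rfloor$ rounds. Over all $\delta$-safe systems, the largest expected total gain over the expert and the smallest expected number of deferrals are, respectively,*
$$N\int g\,(t-T)_+\,d\nu+o(N)\qquad\text{and}\qquad N\Big(t-\int(t-T)_+\,d\nu\Big)+o(N).$$
*Algorithm 1 with the likelihood test attains both.*

### 6.2 A Shortest-Path Law

We now take Assumption 4. Constants $c,C>0$ depend only on $d,\beta,L,c_0,\kappa$. For a pair $v$ with $g(v)>0$, define a local radius and a start-up cost:
$$r(v)=\frac16\Big(\frac{\beta\, g(v)}{4L}\Big)^{1/\beta},\qquad w(v)=\frac1{g(v)^2\,\nu\big(S\cap B(v,r(v))\big)}.$$
Then set
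$$D(z)=\inf_{v,\zeta}\Big\{w(v)+\int_\zeta g^{-2-(d+1)/\beta}\,ds\Big\}. \tag{3}$$
The infimum is over pairs $v$ and rectifiable paths $\zeta$ from $v$ to $z$ inside $\{g>0\}$, and $\inf\emptyset=\infty$. Note that $D\ge1$.

The exponent has a simple reading. To advance a distance $r\asymp g^{1/\beta}$, the system needs about $g^{-2}$ outcomes from a ball of radius $r$. Only a fraction of about $r^d$ of the arriving cases fall in that ball.

**Theorem 2** (Shortest-path law). *Let Assumptions 1, 2 and 4 hold.*

*(a) Fix $t\ge1$ and a $\delta$-safe system. With probability at least $1-Ct\delta^{c}$, every act at a pair $z\notin S$ occurs after round*
$$c\,\min\{D(z),t\}\log(1/\delta).$$

*(b) Run Algorithm 1 with the cube test. With probability at least $1-2\delta$, every pair with $D(z)<\infty$ is certified by round*
$$C\,D(z)\log\big(D(z)/\delta\big).$$

Taking $t=D(z)$, the bounds agree up to constants once $1/\delta$ exceeds a fixed polynomial in $D(z)$. The parameter $\Lambda$ enters (3) only through $S$. It decides where the handover starts, while the true gain sets its speed.

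**Remark 1** (Finite logs). Suppose a finite log yields a function $\hat b$ with $b\le\hat b\le b+\eta$ and a measurable set $\hat S\subset\{g\ge0\}$. Run the cube test with these in place of $b$ and $S$. With probability at least $1-\delta$, no act is harmful. Part (b) holds with $D$ computed from $\hat S$ and from paths on which also $g\ge8\eta$.

### 6.3 What Can Ever Be Handed Over

Call a connected component of $\{g>0\}$ *seeded* if its intersection with $S$ has positive measure. Let $\mathcal R$ be the union of the seeded components.

**Theorem 3** (Long-run handover). *Let Assumptions 1, 2 and 4 hold.*

*(a) With probability at least $1-\delta$, a $\delta$-safe system never acts at a pair outside $\mathcal R\cup\{g=0\}$.*

*(b) With probability at least $1-2\delta$, Algorithm 1 with the cube test certifies only pairs with $g\ge0$, and eventually certifies each pair in $\mathcal R$.*

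Suppose that $m=1$ and every component is seeded. On the event in (b), dominated convergence shows that the value of the deployed policy tends to
$$\mathbb E\max\big\{b(X),\ \mathbb E[Y(0)\mid X],\ \mathbb E[Y(1)\mid X]\big\}.$$
This is the value of the best deferral policy. It is at least the value of the expert and of every policy that never defers. If some component is not seeded, part (a) shows that safety requires giving up its gain.

The theorem also gives a precise sense in which $\Lambda$ need not be known. Overstating $\Lambda$ or $L$ preserves the assumptions. It leaves the limit unchanged as long as each component retains a set of positive measure on which $g^-\ge0$.

### 6.4 Safety Doubles the Dimension

Let $\mathcal R_\varepsilon$ be the set of pairs joined by a path in $\{g\ge\varepsilon\}$ to some $v$ with $B(v,r(v))\subset S$.

**Theorem 4** (Worst-case rate).

*(a) Let Assumptions 1, 2 and 4 hold, and let $\varepsilon\in(0,1)$. With probability at least $1-2\delta$, Algorithm 1 with the cube test certifies all of $\mathcal R_\varepsilon$ by round*
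$$C\,\varepsilon^{-2-2d/\beta}\log\frac1{\varepsilon\delta}.$$
*If every case is instead randomized evenly between the treatments, then with the same probability test (1) certifies all of $\{g\ge\varepsilon\}$ by round $C\varepsilon^{-2-d/\beta}\log\frac1{\varepsilon\delta}$.*

*(b) Fix $\Lambda>1$, $d$, $\beta$ and $L$. For every small enough $\varepsilon$ there are an instance of Assumptions 1, 2 and 4, with $c_0=1$ and $\kappa=1/(8\Lambda)$, and a set $V\subset\mathcal R_\varepsilon$ with $\nu(V)\ge c$, such that the following holds. For every $\delta\le1/16$ and every $\delta$-safe system, with probability at least $1/4$ there is no act in $V$ during the first*
$$c\,\varepsilon^{-2-2d/\beta}\log\frac1\delta$$
*rounds.*

The lower bound holds for fixed $\delta$, and it holds despite the unlimited log. When $\Lambda=1$, the same log determines $g$ and there is no delay at all.

## 7 A Synthetic Example

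We describe the instance behind Theorem 4(b). Its region of benefit is a winding corridor, and the log certifies only one end.

**Gain.** Put $R=(4\varepsilon/L)^{1/\beta}$. List the points of the grid $(4R\,\mathbb Z)^d\cap[0,1]^d$ as $x_1,\dots,x_M$, sweeping back and forth so that consecutive points are neighbors. Then $M\asymp\varepsilon^{-d/\beta}$. Let $\Gamma_j$ be the polygonal path through $x_1,\dots,x_j$, and define
$$\varphi_j(x)=\max\Big\{2\varepsilon-\tfrac L2\operatorname{dist}(x,\Gamma_j)^\beta,\ -\varepsilon\Big\}.$$
These functions increase with $j$, and $\varphi_j\ge0$ exactly within distance $R$ of $\Gamma_j$. The true gain of treatment $1$ is $\varphi_M$.

**Log.** Take $X$ uniform, $e_1=\mu_1=1/2$, and $\mu_0=1/(2\Lambda)-2\varphi_1$. The formulas of Section 4 give
$$g^-(\cdot,1)=\varphi_1,\qquad g^+(\cdot,1)=\varphi_1+\tfrac12(1-1/\Lambda).$$
Let $g(\cdot,0)=\mu_0-b=\tfrac14(1/\Lambda-1)-\varphi_1$, which lies between its bounds.

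For small $\varepsilon$, the assumptions hold with $\kappa=1/(8\Lambda)$. Moreover, $\mathcal G$ contains each world $f_j$ given by $f_j(\cdot,1)=\varphi_j$ and $f_j(\cdot,0)=g(\cdot,0)$. In world $f_j$ the corridor ends at $x_j$.

A trial examines all $M$ segments at the same time. A safe system must examine them one after another, and each takes about $\varepsilon^{-2-d/\beta}$ arrivals.

## 8 Discussion

Under hidden confounding, asking protects the patient but cannot resolve the ambiguity in the log, while acting can. In the models studied here, it is optimal in the senses of Section 6 to act on everything that has been certified. In the Hölder model, the log only needs to supply a starting point in each region of benefit. The remaining delay is set by the easiest route from those points, and a long stretch of small gain can make it large.

**Limitations and future work.** As in Ghoummaid and Shalit [2024], the expert does not react to the system. The model class must be correct. Our lower bounds use binary outcomes, and they assume that the expert's choice is not observed when the system acts. They do not apply to constraints that allow harm to one group to be offset by gains to another.

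Theorem 1 is asymptotic, leaves a factor of two when $m=2$, and uses a test that may be expensive to compute. Theorems 2–4 need $\beta\le1$ and slack in $L$. Solving (2) for smoother classes, and evaluating the method on data, remain open.

## A Bounds, Safety and the Fixed Point

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$.

Put $K=2\log(1/\kappa)$. All outcome means lie in $[\kappa,1-\kappa]$. Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$ therefore give
$$2(g-f)^2\le k(f,\cdot)\le\frac2\kappa(g-f)^2,\qquad k(f,\cdot)\le \frac K2,\qquad \int k(f,\cdot)\,d\nu\le K. \tag{4}$$

### A.1 Sharp bounds

*Proof of Lemma 1.* Fix $x$ and $a$, and let $\theta=P(Y(a)=1\mid x,A=1-a)$. The gain equals $e_a\mu_a+(1-e_a)\theta-b$.

By Bayes' rule and Assumption 1, the density of $U$ given $A=1-a$ relative to its law given $A=a$ lies in $[1/\Lambda,\Lambda]$. Integrating $P(Y(a)=1\mid x,U)$ and its complement shows that $\theta/\mu_a$ and $(1-\theta)/(1-\mu_a)$ lie in the same interval. This is the condition $\theta^-(\mu_a)\le\theta\le\theta^+(\mu_a)$.

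For the converse, a constant $U$ suffices if $\Lambda=1$. Otherwise let $U$ be binary with $P(U=a\mid x,A=a)=\Lambda/(1+\Lambda)$ for both $a$. The odds ratios are then $\Lambda^{\pm1}$. Given the desired $\theta$ for arm $a$, draw $Y(a)$ from $(x,U)$ and fresh randomness, with success probability
$$\frac{\Lambda\mu_a-\theta}{\Lambda-1}\ \text{ if }U=a,\qquad \frac{\Lambda\theta-\mu_a}{\Lambda-1}\ \text{ if }U=1-a .$$
The condition on $\theta$ places both numbers in $[0,1]$. They average to $\mu_a$ given $A=a$, and to $\theta$ given $A=1-a$. □

### A.2 Safety

*Proof of Proposition 1.* Under $P_f$, the ratio $\mathcal M_s/\mathcal L_s(f)$ is a nonnegative martingale started at $1$. So $f$ is never refuted with probability at least $1-\delta$, and then every certified pair has $f\ge0$. The test is measurable, because the unrefuted worlds form an open subset of $\mathcal G$ and it suffices to check the dense sequence.

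For the cube test, consider the successive acts in $Q$. Under $P_f$, the residuals $Y_s-b(X_s)-f(Z_s)$ are martingale differences with conditional range of length one. By the Azuma–Hoeffding inequality, the average of the first $n$ exceeds $\omega(n,Q)$ in absolute value with probability at most $\delta_Q/(n(n+1))$.

Since $\sum_Q\delta_Q=\delta$, all these bounds hold on an event $\mathcal E_1$ of probability at least $1-\delta$. On $\mathcal E_1$, the left side of (1) is at most $\sup_Qf$. The Hölder condition then gives $f(z)\ge0$ for every $z$ that passes. □

### A.3 The fixed point

Each $\Phi\tau$ is a supremum of functions $t\,\mathbb I\{f<0\}$, so it is lower semicontinuous and hence measurable. The map $\Phi$ is monotone. Thus $\tau_i=\Phi^i0$ increases to a limit $T$, and $T\le\Phi T$.

Conversely, if $I_T(f,t)<1$, dominated convergence gives $I_{\tau_i}(f,t)<1$ for some $i$. Then $T\ge\tau_{i+1}\ge t$ on $\{f<0\}$. This proves (2).

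Clearly $T=0$ on $S$. Since $I_T(f,t)\le Kt$, we have $T\ge1/K$ off $S$. Taking $f=g$ shows that $T=\infty$ on $\{g<0\}$.

## B Proof of Main Theorems

### B.1 Two lemmas for lower bounds

For $f\in\mathcal G$, let $\rho_f$ be the first round in which the system acts at a pair with $f<0$. Let $H_f$ be the sum of $k(f,Z_s)$ over the acts before round $\rho_f$.

**Lemma 2** (Acting requires evidence). *For a $\delta$-safe system, $J\ge0$, $\lambda>0$ and $\alpha=1+\lambda/(4\kappa^2)$,*
$$P(\rho_f<\infty,\ H_f\le J)\le\exp\Big(-\frac{\lambda}{1+\lambda}(N-\alpha J)\Big).$$

*Proof.* Call the event $E$. For an act at $z$, put $\xi=\log\big(p_g(Y\mid z)/p_f(Y\mid z)\big)$. Its mean is $k(f,z)$, and its two values differ by at most $2|g(z)-f(z)|/\kappa$. Hoeffding's lemma and (4) give
$$\log\mathbb E\, e^{\lambda\xi}\le\lambda\alpha\, k(f,z).$$
Whether a round precedes $\rho_f$ is known before its outcome is drawn. Hence the running product of $\exp(\lambda\xi_s-\lambda\alpha k(f,Z_s))$ over acts before $\rho_f$ is a supermartingale.

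Let $G$ be the product of $e^{\xi_s}$ over those acts. Fatou's lemma gives $\mathbb E[\mathbb I_EG^\lambda]\le e^{\lambda\alpha J}$.

The event $E\cap\{\rho_f=n\}$ is determined by the first $n-1$ rounds and by the covariate and decision in round $n$. On this event, the likelihood ratio of these data is $G$. Summing over $n$ gives $\mathbb E[\mathbb I_EG^{-1}]=P_f(E)\le\delta$. Hölder's inequality now yields
$$P(E)\le\mathbb E[\mathbb I_EG^\lambda]^{1/(1+\lambda)}\ \mathbb E[\mathbb I_EG^{-1}]^{\lambda/(1+\lambda)},$$
which proves the claim. □

**Lemma 3** (Barrier). *Take $f_1,\dots,f_M\in\mathcal G$ and real numbers $n_1,\dots,n_M\ge0$. Put $\sigma=\max_in_i\,\mathbb I\{f_i<0\}$, and call an act in round $s$ early if $s\le\sigma(Z_s)$. Suppose that for some $\varepsilon\in(0,1)$ and all $i$,*
$$\int(n_i-\sigma)_+\,k(f_i,\cdot)\,d\nu\le(1-\varepsilon)N. \tag{5}$$
*Then a $\delta$-safe system makes an early act with probability at most $4M\delta^{c}$, where $c>0$ depends only on $\varepsilon$ and $\kappa$.*

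*Proof.* Suppose the first early act occurs in round $\rho$. Some $i$ has $f_i(Z_\rho)<0$ and $\rho\le n_i$. Any previous act in $\{f_i<0\}$ would also have been early, so $\rho=\rho_{f_i}$. All previous acts satisfy $\sigma(Z_s)<s$. Therefore
$$H_{f_i}\le\Xi_i:=\sum_{s\le n_i}\ \sum_{a}k\big(f_i,(X_s,a)\big)\,\mathbb I\{\sigma(X_s,a)<s\}.$$

The variable $\Xi_i$ does not depend on the system. It is a sum of independent terms in $[0,K]$, and by (4) and (5) its mean is at most $(1-\varepsilon)N+K$. For $\theta=\varepsilon/4$ we have $\mathbb E e^{\theta\Xi_i/K}\le\exp(\theta(1+\theta)\mathbb E\Xi_i/K)$. Thus
$$P\big(\Xi_i>(1-\varepsilon/2)N\big)\le\exp\big(1-\varepsilon^2N/(16K)\big).$$

Now apply Lemma 2 with $J=(1-\varepsilon/2)N$ and $\lambda=\varepsilon\kappa^2$. Then $\alpha J\le(1-\varepsilon/4)N$, so
$$P(\rho_{f_i}<\infty,\ H_{f_i}\le J)\le\delta^{\lambda\varepsilon/8}.$$
Add the two bounds and sum over $i$. □

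### B.2 The exact handover time

*Proof of Theorem 1(a).* Fix $\bar t<\infty$ and $\varepsilon\in(0,1/2)$. Call $(f,u)$ *admissible* if $f\in\mathcal G$, $0\le u\le\bar t$ and $I_T(f,u)<1$. By (2), $\min\{T,\bar t\}$ is the supremum of $u\,\mathbb I\{f<0\}$ over admissible $(f,u)$.

A countable subfamily has the same supremum. Indeed, for each rational $q\ge0$, the union of the open sets $\{f<0\}$ with $u>q$ is the union of countably many of them. By monotone convergence, there are finitely many admissible $(f_i,u_i)$ such that $\tau=\max_iu_i\,\mathbb I\{f_i<0\}$ satisfies
$$\tau\le\min\{T,\bar t\},\qquad\int\big(\min\{T,\bar t\}-\tau\big)\,d\nu\le\varepsilon/K. \tag{6}$$
Any given admissible element can be added to this family without affecting (6).

From (4) and (6) we get $I_\tau(f_i,u_i)\le I_T(f_i,u_i)+\varepsilon\le1+\varepsilon$. Take $n_i=(1-2\varepsilon)Nu_i$, so that $\sigma=(1-2\varepsilon)N\tau$. Then (5) holds. The family does not depend on $\delta$, so Lemma 3 shows that
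$$P\big(\text{some act has } s\le(1-2\varepsilon)N\tau(Z_s)\big)\to0, \tag{7}$$
uniformly over $\delta$-safe systems.

If $T(z)>t$, there are $f$ and $u>t$ with $f(z)<0$ and $I_T(f,u)<1$. Take $\bar t=u$, include $(f,u)$ in the family, and choose $\varepsilon$ with $(1-2\varepsilon)u\ge t$. By (7), the set $\{f<0\}$ is the required neighborhood. □

*Proof of Theorem 1(b).* We first show that enough expected evidence refutes a world. Put
$$\ell_s(f)=\log\frac{\mathcal L_s(g)}{\mathcal L_s(f)},\qquad F_s(f)=\sum_{j\le s}\int\pi_j\,k(f,\cdot)\,d\nu .$$
Fix $t'<\infty$ and consider $s\le t'N$. For each $f$, the process $\ell_s(f)-F_s(f)$ is a martingale with bounded increments. By Doob's inequality, its largest absolute value is $O_P(\sqrt N)$.

Both $\ell_s$ and $F_s$ are $(s/\kappa)$-Lipschitz in $f$. Taking finite nets of the compact class $\mathcal G$ gives
$$\sup_f\max_s|\ell_s(f)-F_s(f)|=o_P(N).$$
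Also, for every $i$,
$$\log\frac{\mathcal M_s}{\mathcal L_s(g)}\ge-i\log2-\frac s\kappa\|f^{(i)}-g\|_\infty .$$
By density, the left side is at least $-o(N)$, uniformly in $s\le t'N$.

Hence the following event has probability tending to one: $g$ is never refuted, and for all $s\le t'N$, every $f$ with $F_s(f)\ge(1+\varepsilon/4)N$ is refuted by the end of round $s$. We work on this event. There $\pi_s\ge1/m$ at almost every certified pair.

Choose $\eta>0$ with $(1+\varepsilon)(1-\eta K)\ge1+\varepsilon/2$, and put $s_j=\lceil m(1+\varepsilon)\eta jN\rceil$. Take $t'$ large enough to cover $j\le\lceil t/\eta\rceil$. We show by induction that each pair with $T\le j\eta$ is certified in all rounds after $s_j$.

For $j=0$, these pairs are the seeds. For $j\ge1$, suppose $T(z)\le j\eta$ and $f(z)<0$. By (2) and continuity in the time argument, $I_T(f,j\eta)\ge1$.

Each pair $v$ is certified during at least
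$$m(1+\varepsilon)N\big((j\eta-T(v))_+-\eta\big)-1$$
of the first $s_j$ rounds. This follows from the induction hypothesis if $T(v)\le(j-1)\eta$, and the bound is negative otherwise. Integrating against $k(f,\cdot)/m$ gives
$$F_{s_j}(f)\ge(1+\varepsilon)N\big(I_T(f,j\eta)-\eta K\big)-K\ge(1+\varepsilon/2)N-K .$$
For large $N$, every such $f$ is refuted, so $z$ is certified. This completes the induction.

A pair with $0<T(z)\le t$ is therefore certified in all rounds after $m(1+\varepsilon)(T(z)+\eta)N+1$. Since $T(z)\ge1/K$ and $\eta K\le\varepsilon$, this is at most $m(1+\varepsilon)^3T(z)N$ for large $N$. Rescaling $\varepsilon$ finishes the proof. □

*Proof of Corollary 1.* Let $\phi$ be $g$ or the constant $1$. Let $W$ be the expected sum of $\phi(Z_s)$ over the acts in the first $\lfloor tN\rfloor$ rounds.

Use (6) and (7) with $\bar t=t$. For every $\delta$-safe system,
$$W\le N\int\phi_+\big(t-(1-2\varepsilon)\tau\big)\,d\nu+o(N)\le N\Big(\int\phi_+(t-T)_+\,d\nu+\frac\varepsilon K+4\varepsilon t\Big)+o(N).$$
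We may replace $\phi_+$ by $\phi$ in the last integral, because $T=\infty$ where $g<0$.

For Algorithm 1, write $W=\sum_s\mathbb E\int\pi_s\phi\,d\nu$. On the event used in Theorem 1(b), we have $\pi_s=1$ and $\phi\ge0$ at almost every certified pair. Hence
$$W\ge N\int\phi\,\big(t-(1+\varepsilon)T\big)_+\,d\nu-o(N).$$
Let $\varepsilon\to0$. The choice $\phi=g$ gives the total gain, and $\phi=1$ counts the rounds that are not deferred. □

### B.3 The shortest-path law

Under Assumption 4, define
$$\underline g(z)=\sup_v\{g^-(v)-L|z-v|^\beta\}.$$
This function is $L$-Hölder, is at least $g^-$, and lies below every member of $\mathcal G$. So it is the least member of $\mathcal G$, and $S=\{\underline g\ge0\}$. It follows that
$$\max\{\underline g,\tilde f\}\in\mathcal G\quad\text{for every $L$-Hölder }\tilde f\le g. \tag{8}$$

*Proof of Theorem 2(a).* Define $\eta\le1$ by $\eta^{2+d/\beta}=1/t$. Divide $\mathcal Z$ into closed grid cells whose side lies between $\frac12(\eta/L)^{1/\beta}$ and $(\eta/L)^{1/\beta}$. There are at most $Ct$ cells. For each cell $Q$, put
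$$f_Q=\max\Big\{\underline g,\ \min\big\{g,\ L\operatorname{dist}(\cdot,Q)^\beta-\eta\big\}\Big\},\qquad n_Q=c_1N\min\{t,\sup_QD\},$$
where $c_1$ is chosen below.

By (8), $f_Q\in\mathcal G$. It is negative on $Q\setminus S$. So the schedule of Lemma 3 satisfies
$$\sigma\ge c_1N\min\{t,D\}\quad\text{off }S. \tag{9}$$
It suffices to show that $J_Q=\int(n_Q-\sigma)_+k(f_Q,\cdot)\,d\nu$ is at most $Cc_1N$. For small $c_1$, Lemma 3 then applies with $\varepsilon=1/2$, and (9) gives the theorem.

**The change is local.** Let $\gamma=\max\{\eta,\max_Qg\}$. The functions $f_Q$ and $g$ agree outside
$$W=\{v:\ g(v)>L\operatorname{dist}(v,Q)^\beta-\eta\}.$$
We also have $g(v)\le\gamma+\frac L2\operatorname{dist}(v,Q)^\beta$. On $W$, this forces $L\operatorname{dist}(v,Q)^\beta\le4\gamma$ and $0\le g-f_Q\le4\gamma$. Therefore
$$\operatorname{diam}W\le C\gamma^{1/\beta},\qquad\nu(W)\le C\gamma^{d/\beta},\qquad k(f_Q,\cdot)\le C\gamma^2\,\mathbb I_W. \tag{10}$$

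**Cells with $\gamma\le4\eta$.** Here $J_Q\le c_1Nt\cdot C\eta^{2+d/\beta}=Cc_1N$.

**Cells with $\gamma>4\eta$.** Choose $z_0\in Q$ with $g(z_0)=\gamma$. We have $Q\subset W$, since $g\ge\gamma-\eta/2$ on $Q$.

For $v\in W$, put $\Delta=L|v-z_0|^\beta$. Then $\Delta\le L\operatorname{dist}(v,Q)^\beta+\eta$, so $g(v)\ge\Delta-2\eta$. Comparing with each endpoint shows that, on the segment from $z_0$ to $v$,
$$g\ge\gamma-\Delta/2\qquad\text{and}\qquad g\ge\Delta/2-2\eta .$$
Averaging these bounds gives $g\ge\gamma/2-\eta\ge\gamma/4$ on the segment. Appending two such segments to a path in (3) yields
$$D(v)\le D(v')+C\gamma^{-2-d/\beta}\qquad\text{for all }v,v'\in W. \tag{11}$$

By (9) and (11), $(n_Q-\sigma)_+\le Cc_1N\gamma^{-2-d/\beta}$ on $W\setminus S$. By (10), this set contributes at most $Cc_1N$ to $J_Q$.

It remains to treat $W\cap S$ when its measure $\mu$ is positive. On $W$ we have $g\ge\gamma/4$, so $r\ge c\gamma^{1/\beta}$. A maximal separated subset of $W$ thus gives a cover of $W$ by at most $C$ balls $B(v,r(v))$ with $v\in W$. One of them contains seeds of measure at least $\mu/C$, and its center has $D(v)\le w(v)\le C/(\gamma^2\mu)$.

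Since $\mu\le C\gamma^{d/\beta}$, (11) gives $\sup_QD\le C/(\gamma^2\mu)$. The seeds therefore contribute at most $n_Q\cdot C\gamma^2\mu\le Cc_1N$. □

For the upper bound, let $F_Q(s)=\sum_{j\le s}\int_Q\pi_j\,d\nu$, and let $n_Q(s)$ count the acts in $Q$ up to round $s$. The process $\exp\big((1-e^{-1})F_Q(s)-n_Q(s)\big)$ is a supermartingale. By Ville's inequality, on an event $\mathcal E_2$ of probability at least $1-\delta$,
$$n_Q(s)\ge F_Q(s)/2-\log(1/\delta_Q)\qquad\text{for all dyadic $Q$ and all $s$}. \tag{12}$$
The probability bounds for $\mathcal E_1$ and $\mathcal E_2$ hold for any system.

**Lemma 4** (One step). *Work on $\mathcal E_1\cap\mathcal E_2$. Let $\gamma=g(v)>0$ and $r=r(v)$. Suppose that $\pi_j\ge1/2$ for all $j>s$ on a subset of $B(v,r)$ of measure $\mu>0$. Then all of $B(v,3r)$ passes test (1) by round*
$$s+\frac{C}{\gamma^2\mu}\log\frac1{\gamma\delta}.$$

*Proof.* Consider the dyadic cubes with side in $(r,2r]$. At most $3^d$ of them meet $B(v,r)$. One of these, $Q$, contains measure at least $3^{-d}\mu$ of the given subset. It lies in $B(v,3r)$, and $\log(1/\delta_Q)\le C\log(1/(\gamma\delta))$.

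After round $s$, the quantity $F_Q$ grows by at least $3^{-d}\mu/2$ per round. By (12), for a large enough $C$ we have $\omega(n_Q,Q)\le\gamma/4$ at the stated time.

By the definition of $r$, we have $L(6r)^\beta=\beta\gamma/4\le\gamma/4$. Hence $g\ge7\gamma/8$ on $Q$, and on $\mathcal E_1$ the left side of (1) is at least $3\gamma/8$. For $z\in B(v,3r)$, the right side is at most $\gamma/4$. □

*Proof of Theorem 2(b).* Work on $\mathcal E_1\cap\mathcal E_2$. Choose $v_0$ and a path to $z$ whose cost in (3) is at most $2D(z)$.

Let $v_{i+1}$ be the first point after $v_i$ along the path at distance $r(v_i)$ from $v_i$. Stop at $v_n$ when there is no such point, so that $z\in B(v_n,r(v_n))$. The procedure stops because the path has finite length and $r$ is bounded below on it.

On $B(v_i,r(v_i))$, the ratio $g/g(v_i)$ lies in $[1-\beta/8,\,1+\beta/8]$. Thus $r(v_{i+1})\le e^{1/8}r(v_i)$, and
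$$B(v_{i+1},r(v_{i+1}))\subset B(v_i,3r(v_i)).$$

Apply Lemma 4 at $v_0$ with the seeds in its ball, and then at $v_1,\dots,v_n$ with the whole ball. Apart from the logarithms, the total time is at most
$$C\Big(w(v_0)+\sum_{i=1}^ng(v_i)^{-2-d/\beta}\Big).$$

The part of the path from $v_{i-1}$ to $v_i$ has length at least $r(v_{i-1})$, and $g$ is comparable to $g(v_i)$ on it. It therefore contributes at least $c\,g(v_i)^{-2-d/\beta}$ to the integral in (3). So the last display is at most $CD(z)$.

In particular, $g(v_i)^{-2}\le CD(z)$ for every $i$. Each logarithm is then at most $C\log(D(z)/\delta)$, which proves the claim. □

For Remark 1, replacing $b$ by $\hat b$ lowers $\hat g_Q$ by an amount in $[0,\eta]$. This preserves safety. The proof of Lemma 4 has a margin of $\gamma/8$, which absorbs the change when $\gamma\ge8\eta$.

### B.4 Long-run handover

*Proof of Theorem 3.* (a) Let $O$ be the union of the unseeded components. There are countably many, so $\nu(O\cap S)=0$. Put $\tilde f=-g$ on $O$ and $\tilde f=g$ elsewhere.

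We check that $\tilde f$ is $L$-Hölder. The only case to consider is $v\in O$ and $v'\notin O$ in the same copy of the cube. The segment between them leaves the component of $v$, so it contains a zero of $g$. Since $g$ is $(L/2)$-Hölder,
$$|\tilde f(v)-\tilde f(v')|\le|g(v)|+|g(v')|\le L|v-v'|^\beta .$$

By (8), $f=\max\{\underline g,\tilde f\}$ belongs to $\mathcal G$. It equals $g$ off $O$ and is negative on $O\setminus S$. Thus $f=g$ almost everywhere on $\{f\ge0\}$.

Acts almost surely avoid any fixed null set, so $H_f=0$ almost surely. Lemma 2 with $J=0$ and $\lambda\to\infty$ gives $P(\rho_f<\infty)\le\delta$. Up to a null set, $\{f<0\}$ is the complement of $\mathcal R\cup\{g=0\}$.

(b) A seeded component is covered by countably many balls $B(v,r(v))$ centered in it, so one such center has $w(v)<\infty$. The component is connected and relatively open in a cube, so any two of its points are joined by a polygonal path inside it. Hence $D<\infty$ on $\mathcal R$. The claim now holds on $\mathcal E_1\cap\mathcal E_2$, by the proofs of Proposition 1 and Theorem 2(b). □

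### B.5 The worst-case rate

*Proof of Theorem 4(a).* Let $z\in\mathcal R_\varepsilon$, with a path from $v$ as in the definition. Then $w(v)\le C\varepsilon^{-2-d/\beta}$.

Take a grid whose side $h$ lies between $\frac12(\varepsilon/L)^{1/\beta}$ and $(\varepsilon/L)^{1/\beta}$. We have $g\ge\varepsilon/2$ on each closed cell that the path meets. Among these cells there is a chain of distinct, successively touching cells from $v$ to $z$. It contains a polygonal path of length at most $h^{1-d}$. Hence
$$D(z)\le C\varepsilon^{-2-d/\beta}+Ch^{1-d}\varepsilon^{-2-(d+1)/\beta}\le C\varepsilon^{-2-2d/\beta}.$$
Theorem 2(b) gives the first claim. For the randomized trial, apply Lemma 4 with $s=0$ and the whole ball, at each pair with $g\ge\varepsilon$. □

*Proof of Theorem 4(b).* Use the instance of Section 7, and write $\rho_j=\rho_{f_j}$. Since $f_j$ increases with $j$, so does $\rho_j$.

**Where evidence can be found.** The part of $\Gamma_M$ from $x_{j+1}$ onward shares no grid point with $\Gamma_j$, so it is at distance at least $4R$ from $\Gamma_j$. Consequently $f_{j+1}=g$ on $\{f_j\ge0\}$.

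Acts before $\rho_j$ therefore contribute nothing to $H_{f_{j+1}}$. A later act that precedes $\rho_{j+1}$ contributes only if its covariate is within distance $R$ of the edge $[x_j,x_{j+1}]$. It then contributes at most $C\varepsilon^2$, by (4). This neighborhood of the edge has probability at most $C\varepsilon^{d/\beta}$.

**Each step is often slow.** Put $n_0=c_1N\varepsilon^{-2-d/\beta}$. Call step $j$ *short* if $\rho_j<\infty$ and $\rho_{j+1}\le\rho_j+n_0$.

Let $n'$ count the arrivals near the edge in rounds $(\rho_j,\rho_j+n_0]$, with $n'=0$ if $\rho_j=\infty$. On a short step, $H_{f_{j+1}}\le C\varepsilon^2(1+n')$. Because $\rho_j$ is a stopping time, this upper bound has mean at most $C\varepsilon^2+Cc_1N$.

Take $\lambda=1$ and $J=N/(2\alpha)$ in Lemma 2. For small $c_1$ and $\varepsilon$, Markov's inequality shows that $C\varepsilon^2(1+n')$ exceeds $J$ with probability at most $1/16$. Hence
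$$P(\text{step $j$ is short})\le\delta^{1/4}+\tfrac1{16}\le\tfrac9{16}.$$

**Adding the steps.** Let $M'=\lceil M/2\rceil$. If $\rho_{M'}\le n_0(M'-1)/4$, then at least three quarters of the first $M'-1$ steps are short. By Markov's inequality, this has probability at most $3/4$.

So with probability at least $1/4$, there is no act in $\{f_{M'}<0\}$ during the first
$$n_0(M'-1)/4\ge cN\varepsilon^{-2-2d/\beta}$$
rounds.

Let $V$ be the union of the disjoint balls $B\big((x_i,1),2^{-1/\beta}R\big)$ over $i>M'$. It lies in $\{f_{M'}<0\}$ and has measure at least $c$. We have $g\ge\varepsilon$ on $V$ and along $\Gamma_M\times\{1\}$. The ball of radius $R\ge r((x_1,1))$ around $(x_1,1)$ consists of seeds. Thus $V\subset\mathcal R_\varepsilon$. □
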